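# Nonconvergence of Isotropic Space-Time Finite Elements for Semilinear Parabolic Optimal Control on Layered Meshes, and the Sharp Perturbation that Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the isotropic space-time finite element scheme of Li, Liu, Ma and Yan converges for their semilinear model problem, the control of $\partial_ty-\Delta y+y^3=f+u$ under the constraint $u\ge0$. We work on the unit cube in $n\le3$ space dimensions, with quasi-uniform simplicial meshes and any polynomial degree. We first show that convergence fails if the meshes are layered in time near a piece of the initial face and the control space contains the state space. There are smooth data for which the reduced cost is uniformly convex and the optimal control is $u\equiv1$, while on all fine meshes every discrete optimal control has mean value above an arbitrarily prescribed number. We then prove convergence for all data if all but a vanishing fraction of the faces are tilted against the planes $t=\text{const}$ by much more than $h$. The two results match. In the layered case, convergence can be restored by moving the interior vertices by at most $\sigma_h$, or by adding a vanishing diffusion $\varepsilon_h$ in time, if and only if $\sigma_h/h^2\to\infty$, respectively $\varepsilon_h/h^2\to\infty$.

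**Subject classification.** 49M25, 49J20, 65M60.

**Keywords.** semilinear parabolic optimal control, space-time finite elements, parasitic modes, spurious minimizers, discrete compactness

## 1. Introduction

The optimality system of a parabolic control problem couples all times, so it is natural to discretize it on a triangulation of the whole space-time cylinder. Li, Liu, Ma and Yan [10] proposed such a scheme, with the same continuous finite elements as trial and test functions. They derived a posteriori estimates for linear state equations, and in their Example 3 they also applied the scheme to a cubic equation.

A closely related method for the heat equation was analyzed by Steinbach [15]. Langer, Steinbach, Tröltzsch and Yang [9] applied it to optimality systems, with error estimates for linear problems and computations for semilinear ones. For time stepping by a variant of the backward Euler scheme, the approximation of semilinear control problems is well understood, see [12]. We know of no corresponding published theorem for the scheme of [10].

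We show that such a theorem requires a condition on the orientation of the mesh faces. Our counterexample (Theorem 3.1) applies to meshes that are layered in time near a piece of the initial face, provided the control space contains the state space. These meshes include the uniform Freudenthal refinements of *every* coarse triangulation. The Hessian of the exact reduced cost lies between $\frac12$ and $\frac32$ on all of $L^2$, and the state discretization converges for each fixed control. Nevertheless, the discrete optimal values stay below the true one, the discrete optimal controls do not converge to the true one even weakly, and no discrete local minimizer is uniformly close to it. The cause is an oscillating mode that travels backward in time. The optimizer excites it because, through the cubic term, it absorbs heat at earlier times.

A tilted face, on the other hand, makes the spatial diffusion penalize jumps of the time derivative. We prove that any tilt much larger than $h$ on most faces makes the unmodified scheme converge for all data, without uniqueness or second order assumptions (Theorem 4.1). As a result, $h^2$ is the exact size of the vertex displacement that separates failure from convergence (Theorem 5.1).

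Several ingredients have a history. For linear elements on uniform grids, the mode is the parasitic solution of the explicit midpoint rule [5], whose interaction with nonlinear terms was studied in [13]. Spurious modes of higher degree elements appear in [1]. The closest earlier result is due to Stevenson and Westerdiep [16, Remark 3.6]. They used a sawtooth function on tensor product meshes to show that the method of [15] is not quasi-optimal in the natural norm, although it still converges in the energy norm. Hager [6] showed that convergent Runge–Kutta methods can give divergent controls when their weights are not all positive. In our setting every integral is evaluated exactly. The test function in Lemma 4.2 is borrowed from the analysis of gradient jump stabilization [4]. For artificial diffusion and upwinding in time, see [2, 8].

The paper is organized as follows. Section 2 describes the scheme and its behavior for convergent controls. The counterexample is constructed in Section 3, and convergence is proved in Section 4. Section 5 combines the two into sharp thresholds.

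Let $\Omega=(0,1)^n$ with $1\le n\le3$, $Q=\Omega\times(0,1)$ and $\Sigma=\partial\Omega\times(0,1)$. We write $\|\cdot\|_{q,G}$ for the norm of $L^q(G)$, and omit $G$ if $G=Q$. The norm and inner product of $L^2(Q)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The operators $\nabla$ and $\Delta$ act on $x$, and $\nabla_{x,t}$ is the full gradient. Poincaré's inequality gives $3\|w\|\le\|\nabla w\|$ if $w|_\Sigma=0$. The letters $c$ and $C$ denote positive constants independent of $h$, and $o(1)$ refers to $h\to0$.

## 2. Approximation Scheme for the Semilinear Control Problem

Given $f,y_d,u_d\in L^2(Q)$, let $K=\{u\in L^2(Q):u\ge0\}$ and consider

$$\min_{u\in K}J(u),\qquad J(u)=\tfrac12\|y(u)-y_d\|^2+\tfrac12\|u-u_d\|^2,\tag{2.1}$$

where $y=y(u)$ solves

$$\partial_ty-\Delta y+y^3=f+u\ \text{ in }Q,\qquad y|_\Sigma=0,\qquad y(0)=0.\tag{2.2}$$

For $n=2$ this is the problem of [10, Example 3] with general $f,y_d,u_d$.

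We use the following standard facts, see [11, 17]. Let $H\subset L^6(Q)$ be the space of functions in $L^2(0,1;H^2\cap H_0^1(\Omega))\cap H^1(0,1;L^2(\Omega))$ that vanish at $t=0$. Equation (2.2) has a unique weak solution in $L^2(0,1;H^1_0(\Omega))\cap L^4(Q)$, and this solution lies in $H$. By the implicit function theorem, $u\mapsto y(u)$ is smooth from $L^2(Q)$ to $H$. Problem (2.1) has a solution.

Let $\{T^h\}$, $h\to0$, be a sequence of conforming simplicial triangulations of $Q$. We always assume quasi-uniformity: each element has diameter at most $Ch$ and contains a ball of radius $ch$. Let $W^h$ consist of the continuous piecewise polynomials of degree $m\ge1$ that vanish on $\Sigma$, and let $\pi_h$ be Lagrange interpolation. For smooth $v$ we have $\pi_hv\to v$ in $W^{1,\infty}(Q)$.

The control space $X^h$ consists of the discontinuous piecewise polynomials of a fixed degree $m_U\ge0$ on $T^h$ or on a simplicial refinement of it. We also allow $X^h=L^2(Q)$. Let $\Pi_h$ be the $L^2$ projection onto $X^h$, and let $K^h=K\cap X^h$.

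For numbers $\varepsilon_h\ge0$ with $\varepsilon_h\to0$, put

$$B_h(y,w)=(\partial_ty,w)+(\nabla y,\nabla w)+\int_\Omega y(0)w(0)+\varepsilon_h(\partial_ty,\partial_tw).$$

The discrete state $y_h=y_h(u)\in W^h$ is defined by

$$B_h(y_h,w)+(y_h^3,w)=(f+u,w)\qquad\forall w\in W^h,\tag{2.3}$$

and the discrete problem is

$$\min_{u\in K^h}J_h(u),\qquad J_h(u)=\tfrac12\|y_h(u)-y_d\|^2+\tfrac12\|u-u_d\|^2.\tag{2.4}$$

The scheme of [10] is the case $\varepsilon_h=0$. We have

$$B_h(w,w)\ge|w|_h^2:=\|\nabla w\|^2+\varepsilon_h\|\partial_tw\|^2.$$

Hence (2.3) has a unique solution, which depends smoothly on finitely many moments of $u$, and (2.4) has a solution. If $u_h$ is bounded in $L^2(Q)$, then

$$|y_h(u_h)|_h+\|y_h(u_h)\|_4\le C.\tag{2.5}$$

We call a sequence of solutions of (2.4) *convergent* if each of its subsequences has a further subsequence that tends in $L^2(Q)$ to a solution of (2.1). The scheme *converges* if every sequence of solutions is convergent.

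**Lemma 2.1.** *For $u,u'\in L^2(Q)$,*

$$\|y_h(u)-y_h(u')\|_4^3\le4\|u-u'\|_{4/3}.\tag{2.6}$$

*Suppose that $y^*\in W^h$ satisfies*

$$|B_h(y^*,w)+((y^*)^3-f-u,w)|\le\rho|w|_h\qquad\forall w\in W^h.\tag{2.7}$$

*Then $e=y_h(u)-y^*$ satisfies $|e|_h^2+\|y^*e\|^2+\|e\|_4^4\le C\rho^2$, with an absolute constant $C$.*

*Proof.* In each case subtract the two relations, test with the difference of the states, and use

$$(a^3-b^3)(a-b)\ge\max\{\tfrac34b^2(a-b)^2,\ \tfrac14(a-b)^4\}.\qquad\square$$

**Lemma 2.2.** *If $u_h\to u$ in $L^2(Q)$, then $y_h(u_h)\to y(u)$ in $L^4(Q)$. Moreover, $\limsup\min_{K^h}J_h\le\min_KJ$.*

*Proof.* By expansion in sine series, $H\cap C^\infty(\bar Q)$ is dense in $H$. For $\tilde y$ in this subspace, $y^*=\pi_h\tilde y$ satisfies (2.7) for the control $u_h$, with

$$\rho=\|\partial_t\tilde y-\Delta\tilde y+\tilde y^3-f-u\|+o(1).$$

Let $h\to0$, and then let $\tilde y\to y(u)$ in $H$. This proves the first claim. For the second, apply the first to the elementwise averages of a solution of (2.1). $\square$

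## 3. Nonconvergence on Layered Meshes

Let $D$ be a ball with $\bar D\subset\Omega$, and let $0<t_*<1$. We call a mesh family *layered* on $D\times(0,t_*)$ if for each $h$ there are levels

$$0=t_0<t_1<\dots<t_{N-1}<t_*\le t_N$$

such that every element meeting $D\times(0,t_*)$ has all its vertices on two consecutive planes $t=t_{j-1}$, $t=t_j$. The intervals $I_j=(t_{j-1},t_j)$ then have lengths $k_j\in[ch,Ch]$. The steps may be unequal, and the spatial meshes may change from level to level.

Meshes obtained by cutting space-time prisms into simplices without new vertices are layered. So are the uniform Freudenthal refinements [3] of any triangulation of $Q$. Indeed, in a coarse simplex with a face on $\{t=0\}$, time is a multiple of a barycentric coordinate. After $k$ refinements, each element has its vertices on two consecutive planes where this coordinate is a multiple of $2^{-k}$.

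Throughout this section we assume the following.

**(L)** *The meshes $T^h$ arise from a quasi-uniform layered family by moving the interior vertices by at most $\Gamma h^2$, and $\varepsilon_h\le\Gamma h^2$, for some $\Gamma\ge0$. Moreover, $m_U\ge m$ or $X^h=L^2(Q)$, so that $W^h\subset X^h$.*

The last condition holds for $m=m_U=1$, the degrees used in the experiments of [10].

Let $L_i^j$ be the Legendre polynomial of degree $i$ on $I_j$ with $L_i^j(t_j)=1$, and put

$$s_h=(-1)^{mj}L_m^j\quad\text{on }I_j.$$

This function is continuous, and $|s_h|\le1$. On each $I_j$ it has mean $0$ and mean square $1/(2m+1)$. Fix $\phi\in C_c^\infty(D)$ with $0\le\phi\le1$ and $\phi=1$ on a ball $D_0$. The first lemma shows that the scheme differentiates the envelope of $s_h$ with the wrong sign.

**Lemma 3.1.** *Let $E\in C^\infty[0,1]$ vanish on $[t_*/2,1]$, and put $g_h=-(2m+1)\phi E's_h$. There are $\xi_h\in W^h$ with $\|\xi_h-\phi Es_h\|_\infty\to0$ and*

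$$|B_h(\xi_h,w)-(g_h,w)|\le\big(C\|E\|_{L^2(0,1)}+o(1)\big)\|\nabla w\|\qquad\forall w\in W^h,\tag{3.1}$$

*where $C$ does not depend on $E$.*

*Proof.* First suppose that no vertex is moved. With $E_j=E(t_j)$, define on $I_j$

$$\psi=(-1)^{mj}\Big(\frac{E_j+E_{j-1}}2L_m^j+\frac{E_j-E_{j-1}}2L_{m-1}^j\Big),\qquad\gamma=-(2m+1)\frac{E_j-E_{j-1}}{k_j}s_h,$$

and extend both by zero. The function $\psi$ is continuous, with $\psi(t_j)=(-1)^{mj}E_j$. Both $\psi-Es_h$ and $\phi\gamma-g_h$ tend to zero uniformly. Furthermore,

$$\int_{I_j}(\psi q'+\gamma q)\,dt=0\quad\text{for all polynomials }q\text{ of degree}\le m.\tag{3.2}$$

For $q=L_i^j$ with $i<m$, both terms vanish by orthogonality. For $q=L_m^j$ they cancel, because $\int_{I_j}L_{m-1}^j(L_m^j)'=2$.

Put $\xi_h=\pi_h(\phi\psi)$ and $r=\xi_h-\phi\psi$. Let $\mathcal E=\max_{I_j}|\psi|$ on $I_j$, so that $\|\mathcal E\|\to\|E\|_{L^2(0,1)}$. On an element of the $j$-th slab, $\pi_h$ reproduces constant multiples of $\psi$, and $\phi$ is constant up to $O(h)$. Hence $|r|+h|\nabla_{x,t}r|\le Ch\mathcal E$, and

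$$\|\nabla\xi_h\|+h\|\partial_t\xi_h\|\le C\|\mathcal E\|.\tag{3.3}$$

Since $\xi_h(1)=0$,

$$B_h(\xi_h,w)=-(\xi_h,\partial_tw)+(\nabla\xi_h,\nabla w)+\varepsilon_h(\partial_t\xi_h,\partial_tw).\tag{3.4}$$

The inverse inequality gives $h\|\partial_tw\|\le C\|w\|\le C\|\nabla w\|$. Thus the last two terms of (3.4), and also $(r,\partial_tw)$, are bounded by $C\|\mathcal E\|\|\nabla w\|$. It remains to estimate $(\phi\psi,\partial_tw)+(\phi\gamma,w)$.

Cover $\operatorname{supp}\phi$ by disjoint cubes $G$ of side $h$. Fix $G$, and fix $j$ with $t_{j-1}<t_*/2$. Let $\omega$ be the union of the elements of the $j$-th slab within a sufficiently large fixed multiple of $h$ from $G\times I_j$. Put

$$\eta=\|\nabla w\|_{\infty,\omega}\le Ch^{-(n+1)/2}\|\nabla w\|_{2,\omega}.$$

Choose an element $\tau$ meeting $G\times I_j$ and a point $x_G\in G$. Let $w_\tau$ be the polynomial equal to $w$ on $\tau$, and put $q(t)=w_\tau(x_G,t)$. By equivalence of norms, $|\nabla w_\tau|\le C\eta$ within distance $Ch$ of $\tau$. So $|w-q|\le Ch\eta$ on $\tau$.

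The element $\tau$ meets every plane $t=\text{const}$ of the slab. Hence each point of another element meeting $G\times I_j$ is joined to $\tau$ by a segment in $\omega$, of length at most $Ch$, on which $t$ is constant. Therefore $|w-q|\le Ch\eta$ on all these elements. The inverse inequality then gives $|\partial_t(w-q)|\le C\eta$ on them. By (3.2),

$$\Big|\int_{G\times I_j}\phi(\psi\,\partial_tw+\gamma w)\Big|=\Big|\int_{G\times I_j}\phi\big(\psi\,\partial_t(w-q)+\gamma(w-q)\big)\Big|\le Ch^{n+1}\big(\mathcal E|_{I_j}+h\|\gamma\|_\infty\big)\eta.$$

The sets $\omega$ have bounded overlap. Summation and the Cauchy–Schwarz inequality prove (3.1).

In the general case, let $\Phi$ be the piecewise affine map from the layered mesh to $T^h$. It is the identity on $\partial Q$, and

$$|\Phi-\mathrm{id}|\le\Gamma h^2,\qquad|\nabla_{x,t}\Phi-I|\le Ch.$$

Let $\hat\xi_h$ be the function just constructed. Put $\xi_h=\hat\xi_h\circ\Phi^{-1}$ and $\hat w=w\circ\Phi$. By the chain rule and the inverse inequality, (3.3) still holds and $\|\nabla\hat w\|\le C\|\nabla w\|$. A change of variables gives

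$$|(\xi_h,\partial_tw)-(\hat\xi_h,\partial_t\hat w)|\le Ch\|\hat\xi_h\|\|\nabla_{x,t}\hat w\|\le C\|\mathcal E\|\|\nabla w\|.$$

The functions $g_h$ and $\phi Es_h$ are bounded and have Lipschitz constants $O(1/h)$. Hence $|(g_h,w)-(g_h,\hat w)|\le o(1)\|w\|$ and $\|\xi_h-\phi Es_h\|_\infty\to0$. With (3.4), the result follows from the layered case. $\square$

We now construct the data. Fix cut-off functions with values in $[0,1]$,

$$\phi_1\in C_c^\infty(\Omega)\ \text{ with }\phi_1=1\text{ on }D,\qquad0\ne\chi\in C_c^\infty\big(D_0\times(\tfrac12,1)\big),$$

and put $C_0=\|\partial_t\chi\|_\infty+\|\Delta\chi\|_\infty+3$. There are two parameters: a small $\kappa\in(0,\frac12]$, and a large $Y\ge36$ with $Y^{-2}\le t_*/2$. Put

$$\delta=\kappa Y^{-2},\qquad P=\frac{\delta^{-3/2}}{18C_0}=\frac{\kappa^{-3/2}Y^3}{18C_0}.$$

Choose $\lambda\in C_c^\infty(0,2Y^{-3/2})$ with $0\le\lambda\le1$ and $\lambda=1$ on $[\delta/2,Y^{-3/2}]$. Define

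$$\bar y=Y\phi_1(x)\lambda(t),\qquad\bar p=P\chi(x,t/\delta),\qquad d=-\partial_t\bar p-\Delta\bar p+3\bar y^2\bar p,$$

$$f=\partial_t\bar y-\Delta\bar y+\bar y^3-1,\qquad y_d=\bar y-d,\qquad u_d=1+\bar p.\tag{3.5}$$

On $S=\operatorname{supp}\bar p$ we have $\bar y=Y$ and $\phi=1$. Also $|S|\le Y^{-2}$ and $\|d\|_\infty\le C_0P/\delta$.

**Lemma 3.2.** *For the data (3.5),*

$$\tfrac12\|v\|^2\le J''(u)[v,v]\le\tfrac32\|v\|^2\qquad\forall u,v\in L^2(Q),$$

*and the unique solution of (2.1) is $u\equiv1$.*

*Proof.* Let $y=y(u)$. Let $p$ and $z$ vanish on $\Sigma$ and solve

$$-\partial_tp-\Delta p+3y^2p=y-y_d,\quad p(1)=0;\qquad\partial_tz-\Delta z+3y^2z=v,\quad z(0)=0.$$

Then

$$J'(u)=u-u_d+p,\qquad J''(u)[v,v]=\|v\|^2+\|z\|^2-6\int_Qypz^2.$$

For $u\equiv1$ we have $y=\bar y$ and $p=\bar p$, so $J'(1)=0$. It remains to prove the bounds.

Split $p=p_1+p_2+p_3$ according to the right-hand sides $y$, $-\bar y$ and $d$. The function $b=(2-t)/3$ satisfies $-b'+3y^2b\ge\frac13+y^2\ge|y|$. So the maximum principle gives $|p_1|\le\frac23$. It also gives

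$$|p_2|\le\int_0^1\|\bar y(t)\|_{\infty,\Omega}\,dt\le2Y^{-1/2}\le\tfrac13,\qquad|p_3|\le\delta\|d\|_\infty\le C_0P,$$

and $p_3=0$ for $t\ge\delta$.

The energy inequality $9\|z\|^2+3\|yz\|^2\le\|v\|\|z\|$ yields $\|z\|\le\|v\|/9$ and $\|yz\|\le\|v\|/10$. Hence

$$\|z\|^2+6\int_Q|y(p_1+p_2)|z^2\le\big(\tfrac1{81}+\tfrac1{15}\big)\|v\|^2\le\tfrac16\|v\|^2.$$

The energy inequality up to time $t$ gives $\|z(t)\|_{2,\Omega}\le\sqrt t\,\|v\|$. On $Q_\delta=\Omega\times(0,\delta)$ we therefore have $\|z\|_{2,Q_\delta}\le\delta\|v\|$, and then $\|yz\|_{2,Q_\delta}^2\le\delta\|v\|^2$. Thus

$$6\int_Q|yp_3|z^2\le6C_0P\delta^{3/2}\|v\|^2=\tfrac13\|v\|^2.\qquad\square$$

In the next two lemmas, $c$ and $C$ are independent of $\kappa$ and $Y$. All estimates are meant for $h$ small, depending on these parameters.

Fix a smooth $E_0$ with $0\le E_0\le1$, $E_0=1$ on $[0,\frac12]$ and $E_0=0$ on $[1,\infty)$. We apply Lemma 3.1 with

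$$E(t)=\tfrac Y2E_0(Y^2t).$$

Then $E=Y/2$ on $S$, and the right-hand side of (3.1) is at most $C\|\nabla w\|$. Moreover,

$$\|\xi_h\|\le1,\qquad\|\xi_h\|_\infty\le Y,\qquad|g_h|\le C\phi Y^3,\qquad\|g_h\|\le CY^2.\tag{3.6}$$

By the values of the mean and mean square of $s_h$, every fixed continuous function $\zeta$ satisfies

$$\lim_{h\to0}\int_Q\bar p\,(\zeta+Es_h)^2=\int_Q\bar p\Big(\zeta^2+\frac{Y^2}{4(2m+1)}\Big)\ge c\kappa P.\tag{3.7}$$

**Lemma 3.3.** *If $Y$ is sufficiently large, there are $u_h^*\in K^h$ with*

$$J_h(u_h^*)-J(1)\le(C-c\kappa^{-1/2})Y^4+C\kappa^{-3/2}Y^3.$$

*Proof.* We begin with an identity for the cost. Let $u_h$ be bounded in $L^2(Q)$, and put $v=u_h-1$ and $z=y_h(u_h)-\bar y$. Expanding the squares gives

$$J_h(u_h)-J(1)=\tfrac12\|z\|^2+\tfrac12\|v\|^2+(d,z)-(\bar p,v).\tag{3.8}$$

Test (2.3) with $\pi_h\bar p$, integrate by parts in time, and use (2.5). This gives

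$$(y_h,-\partial_t\bar p-\Delta\bar p)+(y_h^3-f-u_h,\bar p)=o(1).$$

The same expression vanishes for the pair $(\bar y,1)$. Subtracting the two, we obtain

$$J_h(u_h)-J(1)=\tfrac12\|z\|^2+\tfrac12\|v\|^2-\int_Q\bar p\,(3Yz^2+z^3)+o(1).\tag{3.9}$$

Next we define the control. Write $\vartheta=Y^2t$, and let $\zeta(t)=AY\vartheta e^{-\vartheta/4}$ with a constant $A$ to be chosen. Put

$$z^0=\phi(\zeta+Es_h),\qquad v_1=\phi\zeta'+(\bar y+\phi\zeta)^3-\bar y^3,\qquad v_2=g_h+(\bar y+z^0)^3-(\bar y+\phi\zeta)^3,$$

and $u_h^*=1+\Pi_h(v_1+v_2)$.

We check that $u_h^*\ge0$. The projection $\Pi_h$ acts elementwise and is bounded in $L^\infty$ by a constant $\Lambda$. We have $v_2=0$ for $\vartheta\ge1$, and

$$|v_2|\le b:=C\phi Y(Y^2+\phi^2\zeta^2),\qquad v_1\ge\phi\zeta'+3\bar y^2\phi\zeta+(\phi\zeta)^3.$$

Young's inequality gives $\Lambda b\le(\phi\zeta)^3+C_1\phi Y^3$, with $C_1$ independent of $A$. Choose $A=4C_1$. There are three ranges of $\vartheta$.

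- For $\vartheta\le2$ we have $\zeta'\ge AY^3/4$, so $v_1\ge\Lambda b$.
- For $2\le\vartheta\le Y^{1/2}$ we have $\bar y=Y$ on $\operatorname{supp}\phi$, so $v_1\ge\phi(\zeta'+3Y^2\zeta)\ge0$.
- For $\vartheta\ge Y^{1/2}$ we have $v_1\ge-|\zeta'|\ge-\frac12$, if $Y$ is large.

The functions $v_1$ and $b$ are continuous and independent of $h$. Hence $u_h^*\ge\frac12-o(1)$, and $u_h^*\in K^h$. Also $|v_1|+|v_2|\le CY^3e^{-\vartheta/8}$, so

$$\|u_h^*-1\|^2\le CY^4.\tag{3.10}$$

Now we estimate the state. Put $y^*=\pi_h(\bar y+\phi\zeta)+\xi_h$, so that $\|y^*-\bar y-z^0\|_\infty\to0$. Since $W^h\subset X^h$,

$$(f+u_h^*,w)=\big(\partial_t(\bar y+\phi\zeta)-\Delta\bar y+g_h+(\bar y+z^0)^3,\,w\big)\qquad\forall w\in W^h.$$

The residual in (2.7) therefore equals

$$(\zeta\nabla\phi,\nabla w)+B_h(\xi_h,w)-(g_h,w)+o(1)|w|_h.$$

As $\|\zeta\|_{L^2(0,1)}\le C$, Lemma 2.1 applies with $\rho=C$. Since $y^*\ge Y/3$ on $S$, we obtain

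$$z:=y_h(u_h^*)-\bar y=z^0+e,\qquad\|e\|_4\le C,\qquad\|e\|_{2,S}\le C/Y,\qquad\|z\|\le C.$$

On $S$ we have $-Y/2\le z^0\le CY$, and so

$$3Yz^2+z^3\ge2Y(z^0)^2-C(Y^2|e|+|e|^3).$$

The error term satisfies

$$\int_S(Y^2|e|+|e|^3)\le Y^2|S|^{1/2}\|e\|_{2,S}+\|e\|_4^3\le C.$$

By (3.7), the integral in (3.9) is thus at least $P(c\kappa Y-C)$. The claim follows from (3.9), (3.10) and the definition of $P$. $\square$

**Lemma 3.4.** *Let $M>1$. Let $u_h\in X^h$ satisfy $0\le u_h\le M$ and $J_h'(u_h)v=0$ for all bounded $v\in X^h$. Then there is a bounded $v\in X^h$ with*

$$J_h''(u_h)[v,v]\le(C-c\kappa^{-1/2})Y^4+C_M\kappa^{-3/2}Y^3,$$

*where only $C_M$ depends on $M$.*

*Proof.* Let $y_h=y_h(u_h)$. Define $p_h,z\in W^h$ by

$$B_h(w,p_h)+(3y_h^2p_h,w)=(y_h-y_d,w),\qquad B_h(z,w)+(3y_h^2z,w)=(v,w)\qquad\forall w\in W^h.$$

Then

$$J_h'(u_h)v=(u_h-u_d+p_h,v),\qquad J_h''(u_h)[v,v]=\|v\|^2+\|z\|^2-6\int_Qy_hp_hz^2.$$

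Since $p_h\in X^h$, stationarity gives $p_h=\Pi_hu_d-u_h$. Hence $\|p_h-\bar p\|_\infty\le2M$. Lemma 2.1 with $y^*=\pi_h\bar y$ and $\rho=M$ shows that $r=y_h-\bar y$ satisfies

$$\|r\|_4\le C_M,\qquad\|r\|_{2,S}\le C_M/Y.$$

With (3.6), this gives $\|y_h\xi_h\|\le C_MY$ and $\|y_h^2\xi_h\|\le CY^2+C_MY$.

Take $v=\Pi_h(g_h+3y_h^2\xi_h)$, so that $\|v\|^2\le CY^4+C_MY^2$. The function $e=z-\xi_h$ solves

$$B_h(e,w)+(3y_h^2e,w)=(g_h,w)-B_h(\xi_h,w)\qquad\forall w\in W^h.$$

By Lemma 3.1, $\|\nabla e\|+\|y_he\|\le C$. Thus $\|z\|\le C$ and $\|y_hz\|\le C_MY$.

On $S$ we have

$$y_hz^2=Y\xi_h^2+r\xi_h^2+y_he\,(2\xi_h+e).$$

The last two terms are bounded by $C_M$ in $L^1(S)$. By (3.7) with $\zeta=0$,

$$\int_Qy_hp_hz^2\ge\int_Q\bar p\,y_hz^2-2M\|y_hz\|\|z\|\ge P(c\kappa Y-C_M)-C_MY.$$

Inserting these bounds into the formula for $J_h''$ proves the lemma. $\square$

**Theorem 3.1.** *Assume (L), and let $M>1$. There are $f,y_d,u_d\in C^\infty(\bar Q)$, independent of $h$, for which $\frac12\le J''\le\frac32$ on $L^2(Q)$, the solution of (2.1) is $u\equiv1$, and the following hold for all sufficiently small $h$.*

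*(i) $\min_{K^h}J_h\le\min_KJ-M$.*

*(ii) Every solution $u_h$ of (2.4) satisfies $\int_Qu_h\ge M$.*

*(iii) No local minimizer $u_h$ of (2.4) satisfies $1/M\le u_h\le M$ a.e. in $Q$.*

*Proof.* We use the data (3.5). The statements about (2.1) are Lemma 3.2. Fix $\kappa$ so small that the coefficients of $Y^4$ in Lemmas 3.3 and 3.4 are at most $-2$. From now on constants may depend on $\kappa$. For $Y$ large, both bounds are at most $-Y^4$, and (i) follows.

At a local minimizer with $u_h\ge1/M$, small multiples of all bounded directions in $X^h$ are admissible with both signs. So $J_h'(u_h)$ vanishes and $J_h''(u_h)$ is nonnegative on these directions. If also $u_h\le M$, this contradicts Lemma 3.4. This proves (iii).

For (ii), let $u_h$ solve (2.4), and put $v=u_h-1$ and $z=y_h(u_h)-\bar y$. By (2.6), Lemma 2.2 and Hölder's inequality,

$$\|z\|_4\le C\|v\|_{4/3}^{1/3}+o(1)\le C\|v\|_1^{1/6}\|v\|^{1/6}+o(1).$$

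We have $\|d\|_{4/3}\le CY^{7/2}$ and $\|\bar p\|_\infty\le CY^3$. Since the left-hand side of (3.8) is at most $-Y^4$,

$$Y^4+\tfrac12\|v\|^2\le CY^{7/2}\|v\|_1^{1/6}\|v\|^{1/6}+CY^3\|v\|_1+o(1).$$

Young's inequality with exponents $12$ and $12/11$ gives

$$1\le C(\|v\|_1/Y)^{2/11}+C\|v\|_1/Y+o(1).$$

Hence $\|v\|_1\ge cY$. As $u_h\ge0$, we get $\int_Qu_h\ge cY-1$, which exceeds $M$ for large $Y$. $\square$

Theorem 3.1 does not contradict the estimates of [10], which concern linear state equations. Nor could Example 3 of [10] reveal the effect. Its optimal cost is zero, so Lemma 2.2 alone forces $u_h\to u_d$ there.

## 4. Convergence on Meshes with Tilted Faces

In this section the data are arbitrary, and every control space of Section 2 is allowed. Write the unit normal of a face as $(\mathbf n_x,n_t)$. Then $|\mathbf n_x|$ measures the tilt of the face against the planes $t=\text{const}$. We consider the following condition.

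**(T)** *For every $R>0$, the total volume of the elements having a face with $|\mathbf n_x|^2+\varepsilon_h\le R^2h^2$ tends to zero.*

We first show, without assuming (T), that oscillation at the mesh scale is the only obstruction to compactness.

**Lemma 4.1.** *Let $u_h\rightharpoonup u$ in $L^2(Q)$ and $y_h=y_h(u_h)$. Then $y_h\to y(u)$ in $L^2(Q)$ if and only if $h\|\partial_ty_h\|\to0$.*

*Proof.* For smooth $\tilde y$, the inverse inequality gives

$$h\|\partial_ty_h\|\le C\|y_h-\pi_h\tilde y\|+h\|\partial_t\pi_h\tilde y\|.$$

Necessity follows by taking $\tilde y$ close to $y(u)$.

Conversely, suppose that $h\|\partial_ty_h\|\to0$, and fix $0<\ell<1$. Extend $y_h$ to an even, $2$-periodic function of $t$. Let $\tilde y_h$ be its convolution in time with $(2\ell)^{-1}e^{-|t|/\ell}$, so that $\tilde y_h-\ell^2\partial_t^2\tilde y_h=y_h$. Put $\varphi=-\ell^2\partial_t\tilde y_h$. Then $\varphi\in H_0^1(Q)$ and $\partial_t\varphi=y_h-\tilde y_h$. Hence

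$$(y_h,\partial_t\varphi)=\|y_h-\tilde y_h\|^2+\ell^2\|\partial_t\tilde y_h\|^2.\tag{4.1}$$

By (2.5) and Young's convolution inequality,

$$\|\nabla\tilde y_h\|+\ell\|\partial_t\tilde y_h\|+\|\partial_t\varphi\|\le C,\qquad\|\nabla\varphi\|+\|\varphi\|_4\le C\ell.$$

In particular $h\|\nabla_{x,t}\partial_t\varphi\|=h\|\nabla_{x,t}(y_h-\tilde y_h)\|\to0$.

Let $w\in W^h\cap H_0^1(Q)$ be the Scott–Zhang interpolant of $\varphi$ [14]. This operator reproduces affine functions and is locally $H^1$-stable. So for each element $\tau$, with patch $\omega_\tau$, and each constant $a$,

$$\|\nabla_{x,t}(\varphi-w)\|_{2,\tau}\le C\|\nabla_{x,t}(\varphi-at)\|_{2,\omega_\tau}.$$

Take for $a$ the mean of $\partial_t\varphi$ on $\omega_\tau$, and apply Poincaré's inequality. Since $n+1\le4$, we also have $H_0^1(Q)\subset L^4(Q)$. It follows that

$$\|\varphi-w\|_4+\|\nabla_{x,t}(\varphi-w)\|\le C\|\nabla\varphi\|+Ch\|\nabla_{x,t}\partial_t\varphi\|\le C\ell+o(1).\tag{4.2}$$

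Testing (2.3) with $w$ now gives

$$(y_h,\partial_tw)=(\nabla y_h,\nabla w)+(y_h^3-f-u_h,w)+\varepsilon_h(\partial_ty_h,\partial_tw)\le C\ell+o(1),$$

where the term with $\varepsilon_h$ is $O(\varepsilon_h^{1/2})$ by (2.5). With (4.1) and (4.2), we conclude that $\limsup\|y_h-\tilde y_h\|^2\le C\ell$.

For fixed $\ell$, the sequence $\tilde y_h$ is bounded in $H^1(Q)$. Since $\ell$ is arbitrary, $\{y_h\}$ is precompact in $L^2(Q)$. By (2.5), a subsequence that converges in $L^2(Q)$ also converges in $L^3(Q)$, and weakly in $L^2(0,1;H_0^1(\Omega))\cap L^4(Q)$. Test (2.3) with interpolants of smooth functions that vanish on $\Sigma$ and at $t=1$, integrate by parts in time, and pass to the limit. The limit is the weak solution $y(u)$ of (2.2). $\square$

**Lemma 4.2.** *Assume (T). If $u_h$ is bounded in $L^2(Q)$ and $y_h=y_h(u_h)$, then $h\|\partial_ty_h\|\to0$.*

*Proof.* If $\varepsilon_h/h^2\to\infty$, the claim follows from (2.5). By passing to subsequences, we may therefore assume $\varepsilon_h\le Ch^2$. Then (T) also holds with $\varepsilon_h$ omitted.

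Put $q=h\partial_ty_h$, a discontinuous piecewise polynomial. Define $w\in W^h$ by averaging the values of $q$ at each interior Lagrange node, and by $w=0$ on $\partial Q$. By the inverse inequality and (2.5),

$$\|q\|_4+\|w\|_4\le C.$$

For an element $\tau$ that does not touch $\partial Q$, the standard averaging estimate [7] reads

$$\|w-q\|_{2,\tau}^2\le Ch\sum_{l\cap\bar\tau\ne\emptyset}\|[q]\|_{2,l}^2,\tag{4.3}$$

where $[\,\cdot\,]$ is the jump across the face $l$.

Since $y_h$ is continuous, $[\nabla_{x,t}y_h]$ is normal to $l$. Therefore

$$|\mathbf n_x|\,|[\partial_ty_h]|=|n_t|\,|[\nabla y_h]|.$$

On a face with $|\mathbf n_x|>Rh$, this gives $|[q]|\le R^{-1}|[\nabla y_h]|$.

Call an element good if it touches neither $\partial Q$ nor a face with $|\mathbf n_x|\le Rh$. By (4.3) and the discrete trace inequality, the good elements contribute at most $CR^{-2}\|\nabla y_h\|^2$ to $\|w-q\|^2$. The other elements have total volume $o(1)$, by (T) and quasi-uniformity. By the $L^4$ bound they contribute $o(1)$. Since $R$ is arbitrary,

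$$\|w-q\|\to0.$$

On each element $\nabla q=h\partial_t\nabla y_h$. So the inverse inequality gives

$$h\|\nabla w\|\le C\|w-q\|+Ch\|\nabla y_h\|\to0.$$

Testing (2.3) with $hw$, we obtain

$$(q,w)=-(\nabla y_h,h\nabla w)+h(f+u_h-y_h^3,w)-\varepsilon_h(q,\partial_tw).$$

The first term on the right tends to zero, and the other two are $O(h)$. Hence $\|q\|^2=(q,w)+(q,q-w)\to0$. $\square$

**Theorem 4.1.** *Let the meshes be quasi-uniform, let $f,y_d,u_d\in L^2(Q)$, and let $u_h$ solve (2.4), with state $y_h$.*

*(i) The sequence $u_h$ is convergent if and only if $h\|\partial_ty_h\|\to0$. In that case $\min_{K^h}J_h\to\min_KJ$.*

*(ii) If (T) holds, the scheme converges.*

*Proof.* By Lemma 2.2, $u_h$ is bounded. Suppose that $h\|\partial_ty_h\|\to0$, and let $u_h\rightharpoonup u\in K$ along a subsequence. Lemma 4.1 gives $y_h\to y(u)$. Hence

$$J(u)\le\liminf J_h(u_h)\le\limsup J_h(u_h)\le\min_KJ.$$

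So $u$ is optimal and the values converge. It follows that $\|u_h-u_d\|\to\|u-u_d\|$, and thus $u_h\to u$ strongly.

The converse follows by applying Lemmas 2.2 and 4.1 to strongly convergent subsequences. Part (ii) follows from (i) and Lemma 4.2. $\square$

The computable quantity $h\|\partial_ty_h\|$ is the time derivative part of the weighted element residual in [10, Lemma 4.4]. By (i), it decides convergence on every quasi-uniform family.

## 5. Sharp Thresholds

Finally, we show that Sections 3 and 4 meet at the same scale.

**Lemma 5.1.** *For every quasi-uniform family there are $c_0,c>0$ with the following property. If $0<\sigma_h\le c_0h$, the interior vertices can be moved in the $t$ direction by at most $\sigma_h$ so that the family stays quasi-uniform and every face with an interior vertex satisfies $|\mathbf n_x|\ge c\sigma_h/h$.*

*Proof.* For small $c_0$, any displacement of this size defines a piecewise affine map $\Phi$ with $|\nabla_{x,t}\Phi-I|\le\frac12$ that is the identity on $\partial Q$. Such a map is a bi-Lipschitz homeomorphism of $Q$, so it preserves quasi-uniformity.

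Let $N_0$ bound the number of neighbors of a vertex. Visit the interior vertices one at a time. Give each a time coordinate at distance at least $\sigma_h/(2N_0)$ from the current time coordinates of its neighbors. This is possible, because a set of measure at most $\sigma_h$ is excluded from an interval of length $2\sigma_h$.

At the end, every edge vector $(a_x,a_t)$ with an interior endpoint has $|a_t|\ge\sigma_h/(2N_0)$. For a face containing this edge,

$$|n_t||a_t|=|\mathbf n_x\cdot a_x|\le Ch|\mathbf n_x|.$$

Since $|n_t|\ge\frac12$ or $|\mathbf n_x|\ge\frac12$, the claim follows. $\square$

**Theorem 5.1.** *Let $\{T^h\}$ be a quasi-uniform layered family. Let $m\ge1$, and let $m_U\ge m$ or $X^h=L^2(Q)$.*

*(i) Let $\varepsilon_h=0$ and $0\le\sigma_h\le c_0h$. The scheme can be made convergent for all data by moving the interior vertices by at most $\sigma_h$ if and only if $\sigma_h/h^2\to\infty$.*

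*(ii) On the unmoved meshes, the scheme with diffusion $\varepsilon_h\to0$ converges for all data if and only if $\varepsilon_h/h^2\to\infty$.*

*The "if" statements hold for every quasi-uniform family and every $m_U\ge0$.*

*Proof.* If $\sigma_h/h^2\to\infty$, the meshes of Lemma 5.1 satisfy (T), since the elements touching $\partial Q$ have total volume $O(h)$. If $\varepsilon_h/h^2\to\infty$, then (T) holds trivially. In both cases Theorem 4.1 gives convergence.

If the ratio in question does not tend to infinity, it is bounded along a subsequence. That subsequence satisfies (L), however the vertices are moved in case (i). Theorem 3.1 then provides data for which the scheme does not converge. $\square$

Condition (T) cannot be weakened to a single value of $R$. Indeed, apply Lemma 5.1 to a layered family with $\sigma_h=\Gamma h^2$ and $\Gamma$ large. All faces with an interior vertex then satisfy $|\mathbf n_x|>Rh$, yet Theorem 3.1 still applies.

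Some cases are not settled here. Theorem 3.1 does not cover controls of lower degree than the state. For mesh families that satisfy neither (L) nor (T), we have only the a posteriori criterion of Theorem 4.1(i). Strongly graded meshes are not treated.
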